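# When does CTC training get stuck on blank?

Claude

*Autonomous unpublished manuscript*

## Abstract

Models trained with CTC favor the blank label. Zeyer et al. (2021) proved that this can make training fail completely, for a softmax layer trained on one particular utterance with a one-label transcript. We prove the same failure for arbitrary transcripts, vocabularies and numbers of utterances, and for arbitrary inputs with nonnegative inner products, once the number of frames per label exceeds an explicit threshold. Gradient descent from uniform initialization then has a 100% error rate after every step. For one-hot inputs the threshold is $8(2R+1)\pi^{-(2R+1)}$, where $\pi$ is the frequency of the rarest input and $R$ is the longest repetition of a label in a transcript. This is optimal up to the factor 8. We also show that adding a bias can change the error rate from 0% to 100%, and we determine the exact limit of training on the original example.

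## 1. Introduction

Connectionist temporal classification (CTC) (Graves et al., 2006) tends to produce peaky models, which give almost every frame to blank. Zeyer et al. (2021, Theorem 4.12) showed that this can defeat learning on a trivial task. They train a single softmax layer on one utterance with the transcript $\mathtt a$ and the one-hot input pattern $\mathtt B^n\mathtt a^{2n}\mathtt B^n$, $n\ge4$. A perfect model exists, but gradient descent is trapped among models that output only blank. The proof counts the alignments of this example in closed form and uses a two-dimensional parameter space.

We will show that the trap is a general property of the CTC topology. Suppose that blank is a most probable label in every frame. Then each frame pushes the model further towards blank, apart from an error whose sum over all frames is at most twice the number $N$ of target labels. When some label comes close to blank on a frequent input, the push grows linearly in the number $T$ of frames. Hence no label can overtake blank if $T/N$ is large.

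The required ratio does not depend on the size of the vocabulary, the lengths or number of the transcripts, or the order of the input frames. We obtain explicit step sizes and bounds on the final outputs and loss. A matching construction shows that, for one-hot inputs, the ratio cannot be lowered by more than a factor of 8.

## 2. Related Work

The dominance of blank was studied experimentally by Bluche et al. (2015) and Zeyer et al. (2017). Li and Wang (2019) use simulations to describe a suppression phase followed by a peaking phase. Proposed remedies include entropy regularization (Liu et al., 2018) and label priors (Zeyer et al., 2017; Huang et al., 2024).

The closest work is Zeyer et al. (2021), and we know of no later strengthening of their theorem. We take from them the model, the notion of peaky behavior, the observation that a uniform model leads to a counting problem, and the strategy of exhibiting a region that training cannot leave. They examine the effect of $T/N$ on training by simulation, and they remark that a bias should strengthen peaky behavior.

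We adapt two classical devices. Our injection on alignments is in the spirit of the reflection principle (Feller, 1968). Our reduction from weighted to uniform alignments uses auxiliary variables in the manner of Edwards and Sokal (1988). All statements needed about them are proved here.

## 3. Definition of Blank Dominance

**Preliminaries 3.1.** Let $S$ be a finite label set containing the blank $\mathtt B$. A training set consists of finitely many utterances, each with a transcript over $S\setminus\{\mathtt B\}$. We number all frames consecutively by $[T]=\{1,\dots,T\}$.

A *run* of $s_1^T\in S^T$ is a maximal interval of equally labeled frames within one utterance. We call $s_1^T$ an *alignment* if, in every utterance, the labels of the non-blank runs spell the transcript. We assume that an alignment exists. Frame $t$ is the *midpoint* of a run if the run equals $[t-h,t+h]$ for some $h\ge0$.

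Let $N\ge1$ be the total length of the transcripts, so every alignment has $N$ non-blank runs. Let $R$ be the largest number of equal consecutive labels in a transcript. Thus $R=1$ for "ping" and $R=2$ for "hello". Throughout,
$$d:=2R+1 .$$

A model assigns to each frame a strictly positive distribution $p_t$ on $S$. Error rates refer to decoding by the framewise argmax. An alignment is *peaky* if it has the largest possible number $T-N$ of blanks. A model has *peaky behavior* if every alignment maximizing $\prod_t p_t(s_t)$ is peaky.

**Example 3.2** (Zeyer et al., 2021). Let $S=\{\mathtt B,\mathtt a\}$, and let $x_{\mathtt B},x_{\mathtt a}$ be the two standard unit vectors. There is one utterance, with transcript $\mathtt a$. Its input consists of $n$ copies of $x_{\mathtt B}$, then $2n$ copies of $x_{\mathtt a}$, then $n$ copies of $x_{\mathtt B}$.

**Definition 3.3** (Blank dominance). For $s\ne\mathtt B$, define the *odds* and the *margin* by
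$$r_t(s):=\frac{p_t(s)}{p_t(\mathtt B)},\qquad m_t(s):=-\log r_t(s).$$
The model is *blank-dominant* if all margins are nonnegative, and *strictly blank-dominant* if all are positive.

**Remark 3.4.** The uniform model is blank-dominant. A strictly blank-dominant model decodes every utterance to the empty sequence, so its error rate is 100%. It also has peaky behavior. Indeed, if a non-blank run has at least two frames, replacing its last frame by blank gives a more probable alignment.

The next two lemmas concern only the topology and involve no model.

**Definition 3.5** (Reflection). Suppose that frame $t$ of an alignment lies in a run $[t-i,t+j]$ of a label $s\ne\mathtt B$, with $i\ne j$. Put $h=\min(i,j)$. The *reflection at $t$* overwrites $[t-h,t+h]$ with blanks.

In other words, the nearer end of the run moves to its mirror image about $t$.

**Lemma 3.6.** *The reflection at $t$ yields an alignment with a blank at $t$. For fixed $s$ it is injective. Over all $s$, an alignment has at most two preimages. It has two only if $t$ is the midpoint of a blank run lying between two non-blank runs of its utterance.*

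*Proof.* The run is shortened from one end and remains nonempty, so the transcript is unchanged. In the image, $h+1$ is the distance from $t$ to the nearest non-blank frame of the utterance. Thus the image determines $h$, and together with $s$ it determines the preimage. Moreover, $s$ is the label of one of the frames $t\pm(h+1)$ of that utterance. Two choices of $s$ are possible only if both frames are non-blank. ∎

**Lemma 3.7** (Counting). *Let $\sigma$ be uniform among the strings in $\{\mathtt B,s\}^J$ with exactly $k$ runs of $s$, where $0\le k\le R$. Put*
$$\phi_i:=\Pr(\sigma_i=\mathtt B)-\Pr(\sigma_i=s\text{ and $i$ is not the midpoint of its run}).$$
*Then for all $Y\subseteq[J]$ and $\theta\in[0,1]$,*
$$\sum_{i\in Y}\phi_i\ \ge\ \theta^{2R}\Big(|Y|-2k-\frac{2R}{d}\,\theta J\Big).$$

*Proof.* For $k=0$ we have $\phi_i=1$ and the claim is clear. Let $k\ge1$, and pad $\sigma$ with a blank at each end. The positions where the label changes form a uniform $2k$-subset $\Gamma$ of the $J+1$ boundaries $\frac12,\frac32,\dots,J+\frac12$.

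Fix $i$. Call a boundary *unpaired* if its mirror image about $i$ is not a boundary. There are $e_i=|J+1-2i|$ unpaired boundaries, all on one side of $i$. If $\Gamma$ consists only of unpaired boundaries, then $\sigma_i=\mathtt B$. Such a string is not an image under the reflection at $i$, because the reflection moves a point of $\Gamma$ to its mirror image. Lemma 3.6 therefore gives
$$\phi_i\ge\binom{e_i}{2k}\Big/\binom{J+1}{2k}\ge0 .$$

This proves the claim when $y:=|Y|\le2k$. Otherwise put $z=(y-2k)/J\in(0,1]$. In increasing order, the $e_i$ are $0,2,2,4,4,\dots$ or $1,1,3,3,\dots$, so the $j$-th smallest is at least $j-1$. Since $\sum_{j<y}\binom j{2k}=\binom y{2k+1}$, we get
$$\sum_{i\in Y}\phi_i\ \ge\ \frac{\binom{y}{2k+1}}{\binom{J+1}{2k}}
=\frac{y}{2k+1}\prod_{j=0}^{2k-1}\frac{y-1-j}{J+1-j}\ \ge\ \frac{Jz^{2k+1}}{2k+1}\ \ge\ \frac{Jz^d}{d}.$$
Here each factor of the product is at least the last one, which is at least $z$. Finally, convexity gives $z^d/d\ge\theta^{2R}z-\frac{2R}{d}\theta^d$. ∎

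## 4. Convergence to Peaky Behavior

We first transfer the counting bound to every blank-dominant model, and then apply it along the training trajectory.

**Definition 4.1.** The CTC loss is
$$L:=-\log\sum_{s_1^T}\prod_t p_t(s_t),$$
where the sum runs over alignments. Let $q$ be the distribution on alignments proportional to $\prod_tp_t(s_t)$, and let $q_t$ be its marginal at frame $t$.

Let $c_t(s)$ be the $q$-probability that $t$ is the midpoint of a run of $s$, and put $c_t=\sum_{s\ne\mathtt B}c_t(s)$. Let $b_t$ be the $q$-probability that $t$ is the midpoint of a blank run between two non-blank runs of its utterance. Counting runs gives
$$\sum_tc_t\le N,\qquad\sum_tb_t\le N.\tag{1}$$
For $s\ne\mathtt B$, define the *slack* and the *push* by
$$\delta_t(s):=r_t(s)\,q_t(\mathtt B)-q_t(s)+c_t(s),$$
$$g_t(s):=\big(q_t(\mathtt B)-q_t(s)\big)-\big(p_t(\mathtt B)-p_t(s)\big).$$

**Lemma 4.2.** *For a blank-dominant model, every frame $t$ and every $s\ne\mathtt B$,*
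$$\delta_t(s)\ge0,\tag{2}$$
$$r_t(s)\sum_{s'\notin\{\mathtt B,s\}}q_t(s')\le\delta_t(s)+b_t+c_t,\tag{3}$$
$$g_t(s)\ge\delta_t(s)-2c_t.\tag{4}$$

*Proof.* The reflection at $t$ applies to a set of alignments with $s_t=s$ of total mass $q_t(s)-c_t(s)$. It multiplies the probability of each by $\prod_{|t'-t|\le h}r_{t'}(s)^{-1}\ge r_t(s)^{-1}$. Injectivity for fixed $s$ gives (2).

Applying Lemma 3.6 to all labels together gives
$$\sum_{s'\ne\mathtt B}\frac{q_t(s')-c_t(s')}{r_t(s')}\le q_t(\mathtt B)+b_t .$$
Move the term $s'=s$ to the right and use $r_t(s')\le1$ in the others. This yields
$$\sum_{s'\notin\{\mathtt B,s\}}q_t(s')\le\frac{\delta_t(s)}{r_t(s)}+b_t+c_t,$$
which implies (3).

Summing (2) over $s\neq\mathtt B$ gives $q_t(\mathtt B)/p_t(\mathtt B)\ge1-c_t$. Therefore
$$\begin{aligned}q_t(\mathtt B)-q_t(s)&=(1-r_t(s))\,q_t(\mathtt B)+\delta_t(s)-c_t(s)\\&\ge\big(p_t(\mathtt B)-p_t(s)\big)(1-c_t)+\delta_t(s)-c_t ,\end{aligned}$$
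and (4) follows. ∎

**Lemma 4.3.** *Let the model be blank-dominant and fix $s\ne\mathtt B$. For $X\subseteq[T]$ write $\delta(X)=\sum_{t\in X}\delta_t(s)$ and $r(X)=\sum_{t\in X}r_t(s)$. Then for every $\theta\in[0,1]$,*
$$(1+\theta^{2R})\,\delta(X)\ge\theta^{2R}\Big(r(X)-4N-\frac{2R}{d}\,\theta T\Big).\tag{5}$$
*Moreover,*
$$\delta([T])\ge\frac{r([T])}{d+1}-2N.\tag{6}$$

*Proof.* Draw an alignment from $q$, and then a set $O$ of *open* frames as follows. Frames labeled $s$ are open. Each blank frame $t$ is open independently with probability $r_t(s)$. No other frame is open. The joint probability of the alignment and $O$ is proportional to
$$\prod_{t\in O}p_t(s)\prod_{t\notin O,\ s_t=\mathtt B}\big(p_t(\mathtt B)-p_t(s)\big)\prod_{t\notin O,\ s_t\ne\mathtt B}p_t(s_t).$$
This expression does not depend on which open frames carry $s$ and which carry $\mathtt B$.

Split $O$ into maximal intervals $I$ within utterances, and let $k_I$ be the number of runs of $s$ in $I$. These runs are consecutive in a transcript, so $k_I\le R$. Also $\sum_Ik_I\le N$.

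Condition on $O$, on the labels outside $O$, and on all $k_I$. Every choice of strings in $\{\mathtt B,s\}^I$ with $k_I$ runs of $s$ spells the same transcripts and has the same weight. Hence the string on each $I$ is uniform, as in Lemma 3.7. Its runs of $s$ are runs of the whole alignment, since no frame outside $O$ carries $s$.

By construction,
$$\delta_t(s)=\Pr(t\in O,\ s_t=\mathtt B)-\Pr(s_t=s\text{ and $t$ is not the midpoint of its run}).$$
Apply Lemma 3.7 with $Y=X\cap I$, sum over $I$, and take expectations. With $o(X):=\mathbb E|X\cap O|$, we obtain
$$\delta(X)\ge\theta^{2R}\Big(o(X)-2N-\frac{2R}{d}\,\theta\,o([T])\Big).\tag{7}$$

Next, (3) gives
$$\Pr(t\in O)\ge r_t(s)\big(q_t(\mathtt B)+q_t(s)\big)\ge r_t(s)-\delta_t(s)-b_t-c_t .$$
By (1), it follows that
$$o(X)\ge r(X)-\delta(X)-2N.\tag{8}$$
Inserting (8) and $o([T])\le T$ into (7) proves (5). For $X=[T]$ and $\theta=1$, inequality (7) reads $\delta([T])\ge o([T])/d-2N$. Together with (8), this proves (6). ∎

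So far the architecture has played no role. We now turn to the feed-forward neural network (FFNN) of Zeyer et al. (2021), with general inputs.

**Definition 4.4** (FFNN). Let $p_t=\operatorname{softmax}(x_tW)$, where the inputs $x_t$ are nonzero row vectors with
$$0\le K_{tt'}:=\langle x_t,x_{t'}\rangle\le1 .$$
Put $\alpha=\min_tK_{tt}$ and $\kappa=\min_{t,t'}K_{tt'}$. Let $\Lambda\le T$ be the largest eigenvalue of $K$. The frequency of the rarest input is
$$\pi:=\min_t\frac{|\{t':x_{t'}=x_t\}|}{T}.$$
Training is by gradient descent, $W\leftarrow W-\eta\nabla L$, with $\eta>0$.

**Remark 4.5.** The bound $K_{tt'}\le1$ is a normalization, since scaling all inputs by $\lambda$ amounts to scaling $\eta$ by $\lambda^2$. The bound $K_{tt'}\ge0$ holds for all nonnegative features. Equal inputs need not be adjacent or belong to the same utterance.

Column $s$ of $\nabla L$ is $\sum_tx_t^\top(p_t(s)-q_t(s))$. One step therefore changes the margins by
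$$m_t(s)\leftarrow m_t(s)+\eta D_t(s),\qquad D_t(s):=\sum_{t'}K_{tt'}\,g_{t'}(s).\tag{9}$$
For a blank-dominant model, (1), (2) and (4) give
$$D_t(s)\ge\sum_{t'}K_{tt'}\,\delta_{t'}(s)-2N\ge-2N.\tag{10}$$

**Lemma 4.6.** *If $\eta\le2/\Lambda$, then $L$ is nonincreasing during training and $\nabla L\to0$.*

*Proof.* The loss equals $\sum_t\log\sum_se^{(x_tW)_s}$ minus a convex function of $W$. The Hessian of log-sum-exp is at most half the identity, so the Hessian of $L$ is at most $\Lambda/2$ times the identity. Each step thus lowers $L$ by at least $\frac\eta2\|\nabla L\|^2$. Since $L\ge0$, the claim follows. ∎

**Theorem 4.7.** *Consider any training set with*
$$\frac TN\ \ge\ \frac{8(2R+1)}{\pi\gamma},\qquad\text{where }\gamma:=\max\{\kappa,\ \alpha\pi^{2R}\}.\tag{11}$$
*Train the FFNN from any blank-dominant initialization, for example $W=0$.*

*(a) If $\eta\le1/(4dN)$, the model is strictly blank-dominant after every step. In particular, it always has peaky behavior and a 100% error rate.*

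*(b) If $\eta\le2/\Lambda$, then (a) applies and $\nabla L\to0$. As the number of steps tends to infinity,*
$$\limsup\ \max_t\big(1-p_t(\mathtt B)\big)\ \le\ \frac{3N}{2\alpha\pi T}\ \le\ \frac1{16},$$
*and every utterance $x$ with a nonempty transcript $y$ satisfies $\limsup p(y\mid x)<\frac12$.*

*Proof.* We first show that, for a blank-dominant model,
$$r_t(s)^d\ge\tfrac12\quad\Longrightarrow\quad D_t(s)\ge\tfrac25N.\tag{12}$$
Write $r=r_t(s)$ and $X=\{t':x_{t'}=x_t\}$. Equal inputs have equal outputs, so $r(X)\ge r\pi T$. By (10), it suffices to prove $\sum_{t'}K_{tt'}\delta_{t'}(s)\ge\frac{12}5N$.

Case 1, $\gamma=\kappa$. Since $d\ge3$, we have $r\ge2^{-1/3}>\frac34$. By (6) and (11), the sum is at least
$$\kappa\,\delta([T])\ \ge\ \frac{r\kappa\pi T}{d+1}-2N\ \ge\ \frac34\cdot\frac{8d}{d+1}N-2N\ \ge\ \frac52N .$$

Case 2, $\gamma=\alpha\pi^{2R}>\kappa$. There are at least two different inputs, so $\pi\le\frac12$. Take $\theta=r\pi$ in (5). Then $\theta^{2R}\le\frac14$ and $r(X)\ge\theta T$, so
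$$\frac54\,\alpha\,\delta(X)\ \ge\ \frac{\alpha r^d\pi^dT}{d}-N\ \ge\ 3N .$$
The sum is at least $\alpha\,\delta(X)\ge\frac{12}5N$. This proves (12).

*Part (a).* Suppose that the model is blank-dominant before a step. By (12), a margin in $[0,(\log2)/d]$ strictly increases. By (10), a larger margin decreases by at most $2\eta N\le1/(2d)<(\log 2)/d$. So all margins are positive after the step. Induction and Remark 3.4 finish this part.

*Part (b), frame probabilities.* A block of equal inputs shows that $\Lambda\ge\alpha\pi T$. Since $\gamma\le\alpha$, condition (11) gives $\alpha\pi T\ge8dN$. Thus $\eta\le1/(4dN)$, and (a) applies. Lemma 4.6 gives $\nabla L\to0$, and hence $D_t(s)\to0$. Put $\bar r=\max_{t,s}r_t(s)$. By (12), eventually $\bar r^{\,d}<\frac12$, and then $1-\bar r>1/(2d)$.

Let $\ell$ be the length of the run that belongs to a given transcript position. Replacing its last frame by blank is injective, so $q(\ell=j+1)\le\bar r\,q(\ell=j)$ for $j\ge1$. It follows that
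$$q(\ell\ge2)\le\bar r,\qquad\mathbb E_q\,\ell\le\frac1{1-\bar r}.\tag{13}$$
Multiplying the blank column of $\nabla L$ by $x_t$, we obtain
$$\begin{aligned}\alpha\pi T\,(1-p_t(\mathtt B))&\le\sum_{t'}K_{tt'}(1-p_{t'}(\mathtt B))\\&=\sum_{t'}K_{tt'}(1-q_{t'}(\mathtt B))+o(1)\ \le\ \frac N{1-\bar r}+o(1).\end{aligned}\tag{14}$$
Hence $\limsup(1-p_t(\mathtt B))\le2dN/(\alpha\pi T)\le\frac14$ for every $t$, which implies $\limsup\bar r\le\frac13$. Using (14) again gives the bound $3N/(2\alpha\pi T)\le3/(16d)\le\frac1{16}$.

*Part (b), transcript probabilities.* Put $\rho_t=(1-p_t(\mathtt B))/p_t(\mathtt B)$ and $\rho=\max_t\rho_t$. Then $\bar r\le\rho$ and $\limsup\rho\le\frac1{15}$.

Consider an utterance with $M\ge1$ target labels, and draw its frame labels independently from the $p_t$. Let $\tau$ be the first frame of the $(M-1)$-th non-blank run, if that run exists. For $M=1$, let $\tau$ be the position just before the utterance. Given $\tau$, the later frames are still independent with distributions $p_t$. With $\mu=\sum_{t>\tau}\rho_t$, summed within the utterance, exactly one of them is non-blank with probability
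$$\frac{\mu}{\prod_{t>\tau}(1+\rho_t)}\le\frac{\mu}{1+\mu+(\mu^2-\rho\mu)/2}\le\frac1{1+\sqrt2-\rho/2}.$$
This event occurs whenever the labels spell $y$ and the last $\min(M,2)$ non-blank runs have length one. By (13),
$$(1-2\rho)\,p(y\mid x)\le\frac1{1+\sqrt2-\rho/2}.$$
Since $\frac{13}{15}\big(1+\sqrt2-\frac1{30}\big)>2$, the claim follows. ∎

**Corollary 4.8.** *Take any alignment of any transcripts, and let $x_t$ be the one-hot encoding of its label at frame $t$. Then $\inf L=0$, and a model with 0% error rate exists. If*
$$T/N\ge8(2R+1)\,\pi^{-(2R+1)},$$
*then training from $W=0$ with $\eta\le2/\Lambda$ has a 100% error rate after every step. The loss stays above $\log2$ times the number of nonempty transcripts.*

*Proof.* For the first claim, let $W$ be a large multiple of the identity. For the rest, apply Theorem 4.7 with $\alpha=1$, and Lemma 4.6. ∎

Corollary 4.8 covers Example 3.2 for $n\ge48$. A direct argument covers the whole range $n\ge4$ of Zeyer et al. (2021). It adds to their result an explicit step size and the exact limit. Write
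$$A_j(w)=\sum_{k=1}^jw^k,\qquad G_j(w)=\sum_{k=1}^j(j-k+1)w^k .$$

**Theorem 4.9.** *In Example 3.2, let $n\ge4$ and train from $W=0$ with $\eta\le1/n$. Let $u$ and $v$ be the odds of $\mathtt a$ at the inputs $x_{\mathtt a}$ and $x_{\mathtt B}$. Then $v<u<1$ after every step, and $(u,v)\to(u_n,0)$, where $u_n$ is the unique root in $(0,1)$ of*
$$\Phi(w)=2n+\sum_{k=1}^{2n-1}(2n-k)(2k-2n)\,w^k .$$
*The limit is a strict local minimum of $L$, extended to $v\ge0$, and is not attained by any finite $W$. As $n\to\infty$, we have $2nu_n\to1$, and the limiting loss tends to $1$.*

*Proof.* Abbreviate $A=A_n(v)$ and $C=A_{2n}(u)$, with derivatives $A'$ and $C'$. Sorting the alignments by the blocks in which the run of $\mathtt a$ starts and ends gives
$$L=2n\log(1+u)+2n\log(1+v)-\log Z,$$
$$Z=G_{2n}(u)+2G_n(v)+2AC+A^2u^{2n}.$$

*Step 1: the partial derivatives satisfy $Z_u>Z_v$ for $0\le v\le u\le1$, $u>0$.* We have
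$$Z_u-Z_v=\big[G_{2n}'(u)-2G_n'(v)\big]+2\big[AC'-A'C\big]+2Au^{2n-1}\big[nA-uA'\big].$$
Since $G_{2n}=2G_n+A_n^2$, the first bracket is at least $2A_n(u)A_n'(u)$. Since $nA\ge A'-1$, the third is at least $-u$.

For the second, let $\psi(w)=wA_n'(w)/A_n(w)$. This function is nondecreasing, because its derivative in $\log w$ is a variance. Hence
$$A'-1\le A+vA'\le(1+\psi(u))A .$$
From $C=(1+u^n)A_n(u)$ we get $uC'\ge\psi(u)C+n^2u^{2n}$, and so
$$C'=1+C+uC'-(2n+1)u^{2n}\ge(1+\psi(u))C .$$
Thus the second bracket is at least $-C$. Altogether,
$$Z_u-Z_v\ge2A_n(u)\big(A_n'(u)-1-u^n-u^{2n}\big)>0,$$
since $A_n'(u)\ge1+2u+3u^2$.

*Step 2: invariance.* Assume $v\le u\le1$. Under $q$, the expected numbers of labels $\mathtt a$ on the two inputs are $E_{\mathtt a}=uZ_u/Z$ and $E_{\mathtt B}=vZ_v/Z$. Step 1 gives $E_{\mathtt B}<E_{\mathtt a}$.

Comparing terms in $G_n(v)=\sum_{1\le i\le j\le n}v^{j-i+1}$ shows that $2G_n(v)\ge A^2+A$. Also $A\le n$. At $u=1$ we therefore have
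$$Z-\frac{Z_u}n=\frac{(2n+1)(n-2)}3+2G_n(v)-2A-A^2\ \ge\ \frac23(n^2-3n-1)>0 .$$
The derivative of $E_{\mathtt a}$ in $\log u$ is again a variance, so $E_{\mathtt a}<n$ for all $u\le1$.

By (9), the new margins are $f(-\log u)-2\eta E_{\mathtt a}$ and $f(-\log v)-2\eta E_{\mathtt B}$, where $f(m)=m+4\eta n/(1+e^m)$. The function $f$ is nondecreasing because $\eta n\le1$, and $f(0)=2\eta n$. So the first new margin is positive and the second is larger. This means $v<u<1$ after the step.

*Step 3: the limit.* Here $\Lambda=2n$, so Lemma 4.6 applies. At any accumulation point $(u,v)$, the bounded loss forces $Z>0$, and hence $u>0$. The vanishing gradient gives
$$(1+u)Z_u=2nZ,\qquad v\big((1+v)Z_v-2nZ\big)=0 .$$
By Step 1, $(1+v)Z_v<2nZ$, so $v=0$. The first equation becomes $(1+u)G_{2n}'(u)-2nG_{2n}(u)=0$, which is $\Phi(u)=0$.

The coefficients of $\Phi$ change sign twice, and its constant and leading coefficients are positive. Also $\Phi(1)=\frac23n(2n+1)(2-n)<0$. By Descartes' rule of signs there is exactly one root in $(0,1)$, which proves convergence.

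At the limit, $\partial_vL=2n-Z_v/Z>0$. Along $v=0$, the derivative $\partial_uL=-\Phi(u)/((1+u)Z)$ changes from negative to positive at $u_n$. So the limit is a strict local minimum.

Finally, $\Phi(c/(2n))/(2n)\to1-c$ for each fixed $c>0$. Hence $2nu_n\to1$, and $e^{-L}=G_{2n}(u_n)/(1+u_n)^{2n}\to e^{-1}$. ∎

## 5. Role of the Ratio $T/N$

The threshold in Corollary 4.8 grows quickly with $1/\pi$ and $R$. We show that this growth is necessary. Without the factor 8, and arbitrarily close below the resulting value, training can succeed from the first step on.

**Theorem 5.1.** *Fix $R\ge1$, $\eta_0>0$, and rational numbers $\pi\in(0,\frac12]$ and $\nu$ with*
$$\frac1\pi<\frac1\nu<(2R+1)\,\pi^{-(2R+1)} .$$
*There are arbitrarily large training sets with one-hot inputs as in Corollary 4.8, with these values of $R$ and $\pi$ and with $T/N=1/\nu$, on which training from $W=0$ with $\eta=\eta_0/T$ has a 0% error rate after every step.*

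*Proof.* Let $S=\{\mathtt B,\mathtt a\}$, and let $T\to\infty$ through values for which $\pi T$ and $N=\nu T$ are integers. Take $N-R$ one-frame utterances with input $x_{\mathtt a}$ and transcript $\mathtt a$. Add one long utterance with $T_0=T-N+R$ frames and transcript $\mathtt a^R$.

In the middle of the long utterance, place $\pi T-N+R$ frames $x_{\mathtt a}$, arranged in $R$ nonempty blocks separated by single frames $x_{\mathtt B}$. All remaining frames are $x_{\mathtt B}$, divided as evenly as possible between the two ends. The inputs encode an alignment $s^*$, and the rarest input has frequency $\pi$.

Let $z_{\mathtt a}$ and $z_{\mathtt B}$ be the log-odds of the correct label at the two inputs. The error rate is 0% whenever both are positive.

*The first step.* Let $W=0$. Each short utterance has $g_t(\mathtt a)=-1$. In the long utterance, the $2R$ label changes are sampled without replacement from $T_0+1$ boundaries. Its $t$-th frame is blank exactly when an even number of them lie to its left. Comparison with sampling with replacement gives, uniformly in $t$,
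$$g_t(\mathtt a)=\Big(1-\frac{2t}{T_0+1}\Big)^{2R}+O(1/T).$$
Put $\beta=(\pi-\nu)/(1-\nu)\in(0,\pi)$. Taking Riemann sums in (9), the values after one step are
$$z_{\mathtt a}=\eta_0\Big(\nu-(1-\nu)\frac{\beta^d}d\Big)+o(1),\qquad z_{\mathtt B}=\eta_0(1-\nu)\frac{1-\beta^d}d+o(1).$$
Since $\nu>\pi^d/d$, both exceed some constant $\varepsilon>0$ for large $T$.

*Later steps.* Suppose that $z_{\mathtt a},z_{\mathtt B}\ge\varepsilon$. An alignment that differs from $s^*$ in $H$ frames has $q$-probability at most $e^{-\varepsilon H}$. There are at most $(T+1)^{2R}$ alignments. Hence, uniformly over such parameters,
$$\mathbb E_qH\le\sqrt T+T(T+1)^{2R}e^{-\varepsilon\sqrt T}=o(T).$$
By (9), each $z\in\{z_{\mathtt a},z_{\mathtt B}\}$ changes by at least
$$2\eta_0\Big(\frac\pi{1+e^z}-\frac{\mathbb E_qH}T\Big).$$
For large $T$, this is positive when $z\le2\varepsilon$, and it is always greater than $-\varepsilon$. So both log-odds remain at least $\varepsilon$. ∎

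**Remark 5.2.** The step size $\eta=1/T$ is allowed in both Corollary 4.8 and Theorem 5.1. For this step size, consider the least ratio $T/N$ above which failure is guaranteed on all such training sets with given $R$ and $\pi\le\frac12$. It lies between $(2R+1)\pi^{-(2R+1)}$ and eight times that number. Particular training sets, such as Example 3.2, can fail at smaller ratios.

## 6. Role of the Bias

A bias adds a constant coordinate to all inputs, which makes $\kappa$ positive. Zeyer et al. (2021) expected a bias to favor peaky behavior. We can now show that it can decide the outcome of training.

**Corollary 6.1.** *Train $p_t=\operatorname{softmax}(x_tW+w_0)$ on one-hot inputs, from $W=0$ and $w_0=0$, with $\eta\le1/T$. If*
$$T/N\ge16(2R+1)/\pi,$$
*the error rate is 100% after every step. Moreover, for every $R$ and every rational $\pi\in(0,\frac14)$, there are training sets on which training with $\eta=1/T$ has, after every step, a 0% error rate without the bias and a 100% error rate with it.*

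*Proof.* Training with the bias is the same as training the FFNN on the inputs $(x_t,1)/\sqrt2$ with step size $2\eta\le2/\Lambda$. These inputs have $\kappa\ge\frac12$, so Theorem 4.7 applies. For the second claim, take $\nu=\pi/(16d)$ in Theorem 5.1. This is allowed because $\pi^{2R}<\frac1{16}$. ∎

With noisy features all inputs may differ, so that $\pi=1/T$ and (11) fails. A label may then be able to overtake blank. If $\kappa>0$, however, the number of frames on which this first happens is bounded independently of $T$.

**Corollary 6.2.** *Let $\kappa>0$ and $\eta\le1/(4dN)$, with no condition on $\pi$ or $T/N$. Suppose that the FFNN is blank-dominant before a step. After that step, each $s\ne\mathtt B$ satisfies $p_t(s)\ge p_t(\mathtt B)$ on at most $10(R+1)N/\kappa$ frames.*

*Proof.* Let $Y$ be the set of these frames, and suppose that it is nonempty. By (9) and (10), before the step every $t\in Y$ had $D_t(s)\le0$ and $m_t(s)\le2\eta N\le\frac16$. In particular, $r_t(s)\ge\frac56$. Now (6) and (10) give
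$$0\ \ge\ D_t(s)\ \ge\ \frac{\kappa\,r([T])}{d+1}-4N\ \ge\ \frac{5\kappa|Y|}{12(R+1)}-4N ,$$
which proves the bound. ∎

## 7. Conclusions

Blank dominance sustains itself under the CTC loss for arbitrary transcripts. A reflection of alignments bounds the total push away from blank by $2N$. A reduction to counting shows that the push towards blank is of order $T$ when a label nearly ties with blank on a frequent input. For a softmax layer, this gives permanent failure above an explicit ratio $T/N$, which for one-hot inputs is optimal up to a factor of 8.

The threshold is a worst-case guarantee and is larger than the ratios usual in speech recognition. We have not shown that its dependence on $\kappa$ is optimal. Outside Example 3.2, we bound the limit points of the outputs without proving that there is only one. Lemmas 4.2 and 4.3 hold for every architecture, but the dynamics with trained hidden layers remain open.

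## References

Bluche, T., Ney, H., Louradour, J., and Kermorvant, C. Framewise and CTC training of neural networks for handwriting recognition. In *ICDAR*, 2015.

Edwards, R. G. and Sokal, A. D. Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Physical Review D*, 38:2009–2012, 1988.

Feller, W. *An Introduction to Probability Theory and Its Applications*, volume 1. Wiley, 3rd edition, 1968.

Graves, A., Fernández, S., Gomez, F., and Schmidhuber, J. Connectionist temporal classification: Labelling unsegmented sequence data with recurrent neural networks. In *ICML*, 2006.

Huang, R., et al. Less peaky and more accurate CTC forced alignment by label priors. In *ICASSP*, 2024.

Li, H. and Wang, W. Reinterpreting CTC training as iterative fitting. arXiv:1904.10619, 2019.

Liu, H., Jin, S., and Zhang, C. Connectionist temporal classification with maximum entropy regularization. In *NeurIPS*, 2018.

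Zeyer, A., Beck, E., Schlüter, R., and Ney, H. CTC in the context of generalized full-sum HMM training. In *Interspeech*, pp. 944–948, 2017.

Zeyer, A., Schlüter, R., and Ney, H. Why does CTC result in peaky behavior? arXiv:2105.14849, 2021.
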